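# A short proof of the exact last-gradient bound for constant-step gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal [2] recently proved the formula conjectured by Taylor, Hendrickx and Glineur [1, Conjecture 3] for the worst-case final gradient norm of constant-step gradient descent, relative to the initial distance to a minimizer. We give a shorter, self-contained proof of the same theorem. It covers $L$-smooth, $\mu$-strongly convex functions with a minimizer on a real Hilbert space, for all $0\le\mu\le L$, all steps in $[0,2/L]$ and any number of iterations. The earlier proof builds a dense matrix of interpolation multipliers and reaches the two branches of the formula by separate reductions. Here a single one-step inequality handles both branches, and no multiplier matrix is needed. The potential is evaluated at a trial primal–dual pair, which is moved backward along the trajectory by convex combinations.

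## Contents

**1 Introduction**
- 1.1 Origin of the problem and earlier proofs
- 1.2 Normalization

**2 Interpolation by a conjugate pair**

**3 The scalar construction**
- 3.1 Two geometric sums
- 3.2 Two averaging weights

**4 One induction for both branches**
- 4.1 Expansion at an iterate
- 4.2 The backward step
- 4.3 The terminal value

**5 Boundary parameters**

**6 Attainment of both branches**

**7 Verification scope and AI disclosure**

# 1 Introduction

This paper gives a short proof of the sharp bound on the last gradient of constant-step gradient descent in terms of the initial distance to a minimizer. The bound was conjectured in [1] and proved in full by Goyal [2]. Our contribution is the argument for the upper bound, whose core is Proposition 4.2.

Fix a real Hilbert space $E$ and constants $L>0$ and $0\le\mu\le L$. Consider a differentiable function $f:E\to\mathbb R$ that has a global minimizer $x_*$ and satisfies, for all $x,z\in E$,

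$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|,\tag{1.1}$$

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\frac\mu2\|z-x\|^2.\tag{1.2}$$

Gradient descent with normalized step $h\in[0,2]$ is

$$x_{i+1}=x_i-\frac hL\nabla f(x_i),\qquad 0\le i<N.\tag{1.3}$$

With $\kappa=\mu/L$, $R=\|x_0-x_*\|$ and the convention $0^0=1$, set

$$p_N(\kappa,h)=\begin{cases}\dfrac1{1+Nh},&\kappa=0,\\[2mm]\dfrac{\kappa(1-\kappa h)^N}{1-(1-\kappa)(1-\kappa h)^N},&0<\kappa\le1,\end{cases}\qquad\rho_N(\kappa,h)=\max\{p_N(\kappa,h),|1-h|^N\}.\tag{1.4}$$

**Theorem 1.1** (Exact last-gradient bound [2])**.** *If* (1.1)–(1.3) *hold and $N\ge0$, then*

$$\|\nabla f(x_N)\|\le LR\,\rho_N(\kappa,h).\tag{1.5}$$

*For each such $\mu,L,h,N$ and each $R>0$, some function on $\mathbb R$ satisfying these hypotheses gives equality from a starting point at distance $R$ from its minimizer.*

### 1.1 Origin of the problem and earlier proofs

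Taylor, Hendrickx and Glineur [1] stated the conjecture and found the examples of Section 6. Lemma 2.1 is a form of their reduction of smooth strongly convex interpolation to convex interpolation. The closest later results are the following.

- Goyal [2] gives the only earlier proof of the whole theorem known to us. For a step at which the two terms of (1.4) agree, that proof constructs $N(N+1)$ multipliers from four auxiliary sequences and computes every coefficient of the resulting quadratic form. Other steps are reached by lowering the curvature parameter on one branch, and by rescaling the objective and tracking a surplus on the other.
- Grimmer, Shu and Wang [3] asked whether the balanced constant step for $\kappa=0$ satisfies a joint terminal inequality, which they call $s$-composability. Zhao [4] proved this with explicit multipliers. As reported in [2], Chikhi [5] treated the optimal step for $\kappa=0$ by a factorized certificate, and Jones [6] obtained all steps for $\kappa=0$.
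- Kim [7] and Rotaru, Glineur and Patrinos [8] obtain exact constant-step rates for other pairs of initial and final measures.

Several of our ingredients come from earlier work. From [2] we take the auxiliary curvature, which may be negative, the comparison of two geometric sums, and the terminal expression (4.7). The conjugate form of that expression for $\kappa=0$ appears in [4, Section 5.2]. The telescoping identity (4.5) is also used by Zhang and Jiang [9, Lemma 2.5]. Reference points that move by convex combination were used by Zamani and Glineur [10] for the last iterate of the subgradient method. Everything we need from these sources is proved below.

The new ingredient is the potential (4.2). It depends on a primal and a dual reference point, which are tied by one linear constraint and penalized by their Fenchel–Young gap. Moving both points toward the data of the preceding iterate carries the constraint back one step and can only increase the potential. At time $0$ the potential is the squared initial distance, and at time $N$ it controls the last gradient.

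### 1.2 Normalization

After a translation and division of $f-f(x_*)$ by $L$, we may assume that $L=1$, $x_*=0$ and $f(0)=0$. Then $\nabla f(0)=0$. Write

$$g_i=\nabla f(x_i),\quad f_i=f(x_i),\quad r=h-1,\quad a_0=1-\kappa h,\quad\rho=\rho_N(\kappa,h).$$

Integrating (1.1) along a segment gives the descent inequality

$$f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|z-x\|^2.\tag{1.6}$$

We use two properties of $p_N$:

$$\frac1{p_N}=1+h\sum_{j=1}^Na_0^{-j}\quad\text{if }a_0>0,\qquad\qquad p_N\le|r|^N\quad\text{if }a_0\le0.\tag{1.7}$$

The first is a geometric sum. In the second case $\kappa>0$, the denominator in (1.4) is at least $\kappa$, and $|a_0|=\kappa h-1\le r$.

Sections 2–4 assume $N\ge1$, $0<h<2$ and $\kappa<1$. Section 5 removes these restrictions.

# 2 Interpolation by a conjugate pair

Fix a real number $\nu\le\kappa$, to be chosen in Section 3, and let $a=1-\nu h$. For $i\in\{*,0,\dots,N\}$ put

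$$y_i=x_i-g_i,\qquad u_i=g_i-\nu x_i.$$

For a convex function $\psi:E\to\mathbb R$, let $\psi^*(u)=\sup_y\{\langle y,u\rangle-\psi(y)\}$. The Fenchel–Young gap

$$\Gamma(y,u)=\psi(y)+\psi^*(u)-\langle y,u\rangle$$

is nonnegative and is convex in each argument separately.

**Lemma 2.1** (Conjugate interpolation)**.** *There is a convex $\psi:E\to\mathbb R$ such that $\psi^*\ge0$ and, for every $i$,*

$$\Gamma(y_i,u_i)=0,\qquad2\psi^*(u_i)=2\langle g_i,x_i\rangle-\|g_i\|^2-\nu\|x_i\|^2-2(1-\nu)f_i.\tag{2.1}$$

*Proof.* Let $K=1-\nu>0$ and $F=f-\frac\nu2\|\cdot\|^2$, so that $\nabla F(x_i)=u_i$. By (1.2) and (1.6), every $z$ satisfies

$$F(x_j)+\langle u_j,z-x_j\rangle\le F(z)\le F(x_i)+\langle u_i,z-x_i\rangle+\frac K2\|z-x_i\|^2.$$

The choice $z=x_i-(u_i-u_j)/K$ gives

$$F(x_i)\ge F(x_j)+\langle u_j,x_i-x_j\rangle+\frac1{2K}\|u_i-u_j\|^2.$$

Multiply by $K$ and use $Kx_i=y_i+u_i$. In terms of $v_i=KF(x_i)-\frac12\|u_i\|^2$, the result is

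$$v_i\ge v_j+\langle u_j,y_i-y_j\rangle.\tag{2.2}$$

Hence $\psi(y)=\max_j\{v_j+\langle u_j,y-y_j\rangle\}$ has value $v_i$ and subgradient $u_i$ at $y_i$. Therefore $\psi^*(u_i)=\langle y_i,u_i\rangle-v_i$, which gives both parts of (2.1). Finally, $y_*=0$ and $v_*=0$, so $\psi^*\ge-\psi(0)=0$. □

**Lemma 2.2** (A sign condition)**.** *If $|r|<a\le1$, then $\langle g_n,u_n-u_j\rangle\ge0$ for $0\le n\le j\le N$.*

*Proof.* Add (2.2) for the pairs $(i,i+1)$ and $(i+1,i)$. Since $a>r$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}0\le\langle y_i-y_{i+1},u_i-u_{i+1}\rangle&=\langle g_{i+1}+rg_i,\ ag_i-g_{i+1}\rangle\\&\le(\|g_{i+1}\|+r\|g_i\|)(a\|g_i\|-\|g_{i+1}\|).\end{aligned}$$

As $a+r>0$, this forces the classical contraction $\|g_{i+1}\|\le a\|g_i\|$. Now

$$u_n-u_j=g_n-\Big(g_j+(1-a)\sum_{i=n}^{j-1}g_i\Big),$$

and the vector in parentheses has norm at most $\big(a^{j-n}+(1-a)\sum_{i=n}^{j-1}a^{i-n}\big)\|g_n\|=\|g_n\|$. Take the inner product with $g_n$. □

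# 3 The scalar construction

### 3.1 Two geometric sums

We have $0<\rho<1$ by (1.7), since $|r|<1$ and $a_0\le0$ forces $r>0$. Define $a>0$ and $b\in(0,1)$ by

$$1+h\sum_{j=1}^Na^{-j}=b^{-N}=\frac1\rho,\qquad\text{and set}\quad\nu=\frac{1-a}h.\tag{3.1}$$

The number $a$ exists and is unique because the sum decreases continuously from $\infty$ to $0$ on $(0,\infty)$. Introduce the increasing sequences

$$S_n=h\sum_{j=1}^na^{-j},\qquad T_n=(1-b)\sum_{j=1}^nb^{-j}.$$

They start at $S_0=T_0=0$ and satisfy

$$a^{-n}=1+\nu S_n,\qquad b^{-n}=1+T_n,\qquad aS_{n+1}=S_n+h,\qquad S_N=T_N.\tag{3.2}$$

**Lemma 3.1** (Parameter ranges)**.** *We have $\nu\le\kappa$ and $|r|\le b<a$. If $b>|r|$, then $a\le1$.*

*Proof.* The inequality $a\ge a_0$ is trivial when $a_0\le0$, and otherwise follows from $\rho\ge p_N$ and (1.7). Thus $\nu\le\kappa<1$. It follows that $a^{-N}=1+\nu S_N<1+S_N=b^{-N}$, so $b<a$. Also $b^N=\rho\ge|r|^N$. If this last inequality is strict, then $\rho=p_N$, and (1.7) gives $a=a_0\le1$. □

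From now on, Section 2 is applied with this $\nu$.

### 3.2 Two averaging weights

For $0\le n<N$, define

$$c_n=S_n-T_n=1+S_n-b^{-n},\qquad d_n=aS_{n+1}+rT_{n+1}=1+S_n+rb^{-n-1}.\tag{3.3}$$

The second expression for each follows from (3.2).

**Lemma 3.2** (Averaging weights)**.** *For $0\le n<N$ we have $d_n>0$, and there are $\alpha_n,\beta_n\in[0,1]$ with*

$$\alpha_nT_n=\frac{c_n}{d_n}T_{n+1},\qquad\beta_nS_n=\frac{c_n}{d_n}S_{n+1}.\tag{3.4}$$

*Proof.* For $n\ge1$, the ratio $S_n/T_n$ is $h/(1-b)$ times the average of $(b/a)^1,\dots,(b/a)^n$ with weights $b^{-1},\dots,b^{-n}$. The averaged numbers decrease and are less than one. Hence

$$\frac h{1-b}\ge\frac{S_1}{T_1}\ge\dots\ge\frac{S_N}{T_N}=1.\tag{3.5}$$

In particular, $c_n\ge0$ and $d_n\ge(a+r)T_{n+1}>0$.

Since $c_0=0$, we may take $\alpha_0=\beta_0=0$. For $n\ge1$, the equations (3.4) define the weights, and (3.5) gives $0\le\beta_n\le\alpha_n$. Finally $\alpha_n\le1$, because

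$$\begin{aligned}d_nT_n-c_nT_{n+1}&=(1+S_n+rb^{-n-1})(b^{-n}-1)-(1+S_n-b^{-n})(b^{-n-1}-1)\\&=b^{-n-1}\big(hT_n-(1-b)S_n\big)\ge0\end{aligned}$$

by (3.5). □

# 4 One induction for both branches

Call a pair $(y,u)$ *admissible at time $n$* if $u\in\operatorname{conv}\{u_n,\dots,u_N\}$ and

$$T_ny+S_nu=(b^{-n}-a^{-n})x_n.\tag{4.1}$$

For such a pair define

$$\Phi_n(y,u)=\|a^{-n}x_n+S_nu\|^2-2S_n\psi^*(u)-S_nT_n\Gamma(y,u).\tag{4.2}$$

This is finite, since $\psi^*$ is convex and finite at each $u_i$. Note that $\Phi_0(y,u)=\|x_0\|^2$.

### 4.1 Expansion at an iterate

We expand both $\Phi_n$ and $\Phi_{n+1}$ around the same pair $(y_n,u_n)$. Fix $0\le n<N$ and abbreviate

$$X=1+S_n,\qquad w=x_n+S_ng_n=y_n+Xg_n,$$

$$P_m(y,u)=S_m\big[2\psi^*(u_n)+T_m\Gamma(y,u_n)+(T_m+2)\Gamma(y_n,u)\big].$$

**Lemma 4.1** (Common expansion)**.** *Let $(m,k)$ be either $(n,c_n)$ or $(n+1,d_n)$. The constraint* (4.1) *at time $m$ is equivalent to*

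$$T_m(y-y_n)+S_m(u-u_n)=-kg_n.\tag{4.3}$$

*Every pair admissible at time $m$ satisfies*

$$\Phi_m(y,u)=\|w\|^2+S_m(2X-k)\langle g_n,u-u_n\rangle-P_m(y,u).\tag{4.4}$$

*Proof.* For both values of $m$,

$$a^{-m}x_m+S_mu_n=w.\tag{4.5}$$

For $m=n$ this follows from $a^{-n}=1+\nu S_n$. The left side is unchanged at $m=n+1$, because $x_{n+1}=ax_n-hu_n$ and $S_{n+1}-S_n=ha^{-n-1}$.

Subtract $T_my_n+S_mu_n$ from both sides of the constraint. By (4.5), the right side becomes

$$b^{-m}x_m-w-(b^{-m}-1)y_n=b^{-m}(x_m-y_n)-Xg_n.$$

This equals $-kg_n$ by (3.3), since $x_n-y_n=g_n$ and $x_{n+1}-y_n=-rg_n$. That proves (4.3).

Next put $e=u-u_n$. From (4.5) and $\Gamma(y_n,u_n)=0$ we get

$$\begin{aligned}\|a^{-m}x_m+S_mu\|^2&=\|w\|^2+S_m\langle2w+S_me,e\rangle,\\\psi^*(u)&=\psi^*(u_n)+\langle y_n,e\rangle+\Gamma(y_n,u),\\\Gamma(y,u)&=\Gamma(y,u_n)+\Gamma(y_n,u)-\langle y-y_n,e\rangle.\end{aligned}$$

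Substitution in (4.2) gives

$$\Phi_m(y,u)=\|w\|^2+S_m\big\langle2(w-y_n)+S_me+T_m(y-y_n),\,e\big\rangle-P_m(y,u).$$

Now use $w-y_n=Xg_n$ and (4.3). □

### 4.2 The backward step

**Proposition 4.2** (One-step inequality)**.** *Let $0\le n<N$, and let $(y',u')$ be admissible at time $n+1$. Then*

$$y=y_n+\alpha_n(y'-y_n),\qquad u=u_n+\beta_n(u'-u_n)$$

*form an admissible pair at time $n$, and $\Phi_{n+1}(y',u')\le\Phi_n(y,u)$.*

*Proof.* Since $\beta_n\in[0,1]$, we have $u\in\operatorname{conv}\{u_n,\dots,u_N\}$. Multiply (4.3) for $(y',u')$ by $c_n/d_n$. By (3.4), the result is (4.3) for $(y,u)$ at time $n$. So $(y,u)$ is admissible.

The gap $\Gamma$ is nonnegative, separately convex and zero at $(y_n,u_n)$. Therefore

$$\Gamma(y,u_n)\le\Gamma(y',u_n),\qquad\Gamma(y_n,u)\le\Gamma(y_n,u').$$

Since $\psi^*(u_n)\ge0$ and the sequences $S_m,T_m$ increase, it follows that $P_n(y,u)\le P_{n+1}(y',u')$.

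Subtract the two instances of (4.4), using $S_n(u-u_n)=(c_n/d_n)S_{n+1}(u'-u_n)$:

$$\begin{aligned}\Phi_n(y,u)-\Phi_{n+1}(y',u')&\ge\frac{S_{n+1}}{d_n}\big[d_n(2X-d_n)-c_n(2X-c_n)\big]\langle g_n,u_n-u'\rangle\\&=\frac{S_{n+1}}{d_n}\cdot\frac{b^2-r^2}{b^{2n+2}}\,\langle g_n,u_n-u'\rangle.\end{aligned}\tag{4.6}$$

The equality uses $k(2X-k)=X^2-(X-k)^2$ and (3.3). If $b=|r|$, the right side is zero. Otherwise $|r|<b<a\le1$ by Lemma 3.1. The right side is then nonnegative by Lemma 2.2, since $u'$ is a convex combination of $u_{n+1},\dots,u_N$. □

### 4.3 The terminal value

Write $S=S_N=T_N$. The pair $(y_N,u_N)$ is admissible at time $N$, because

$$S(y_N+u_N)=S(1-\nu)x_N=(b^{-N}-a^{-N})x_N.$$

Apply Proposition 4.2 for $n=N-1,\dots,0$, and evaluate $\Phi_N$ by (2.1) and (3.2):

$$\begin{aligned}\|x_0\|^2\ge\Phi_N(y_N,u_N)&=\|x_N+Sg_N\|^2-2S\psi^*(u_N)\\&=(1+\nu S)\|x_N\|^2+2(1-\nu)Sf_N+S(S+1)\|g_N\|^2.\end{aligned}\tag{4.7}$$

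Both $1+\nu S=a^{-N}$ and $1-\nu$ are positive. Moreover, (1.1) gives $\|x_N\|\ge\|g_N\|$, and (1.6) gives $0\le f(x_N-g_N)\le f_N-\frac12\|g_N\|^2$. Consequently

$$\|x_0\|^2\ge\big(1+\nu S+(1-\nu)S+S(S+1)\big)\|g_N\|^2=(1+S)^2\|g_N\|^2=\rho^{-2}\|g_N\|^2.$$

This is (1.5) for $N\ge1$, $0<h<2$ and $0\le\kappa<1$.

# 5 Boundary parameters

For $N=0$ we have $\rho=1$, and (1.5) follows from (1.1).

Let $N\ge1$. For fixed $f$, $x_0$ and $\kappa<1$, both sides of (1.5) are continuous in $h\in[0,2]$. The bound therefore extends to $h=0$ and $h=2$.

If $\kappa=1$, then (1.2) also holds with every parameter $\kappa'\in(0,1)$, so $\|g_N\|\le\rho_N(\kappa',h)\|x_0\|$. Let $\kappa'\uparrow1$. The denominator in (1.4) tends to one, so the factor tends to $\rho_N(1,h)$. The upper bound now holds for all parameters.

# 6 Attainment of both branches

We check the examples of [1], starting with $L=R=1$ and $x_0=1$. All $\kappa\in[0,1]$, $h\in[0,2]$ and $N\ge0$ are allowed here.

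If $\rho=|r|^N$, take $f(x)=x^2/2$. Then $g_N=(1-h)^N$, and equality holds.

Otherwise (1.7) shows that $a_0>0$ and $1/\rho=1+\sigma_N$, where $\sigma_m=h\sum_{j=1}^ma_0^{-j}$. Define $f$ by $f(0)=0$ and

$$f'(x)=\kappa x+(1-\kappa)\max\{-\rho,\min\{x,\rho\}\}.$$

This derivative is continuous and piecewise linear, with slopes $\kappa$ and $1$, and it vanishes at $0$. Hence $f$ satisfies (1.1)–(1.2) and is minimized at $0$. The points $x_i=\rho(1+\sigma_{N-i})$ are at least $\rho$, so

$$f'(x_i)=\rho(1+\kappa\sigma_{N-i})=\rho a_0^{-(N-i)},\qquad x_i-x_{i+1}=h\rho a_0^{-(N-i)}.$$

They therefore form the gradient-descent trajectory from $x_0=1$, and $f'(x_N)=\rho$.

For general $L$ and $R>0$, use $x\mapsto LR^2f(x/R)$ with starting point $R$. The iterates are multiplied by $R$ and the gradients by $LR$. This completes the proof of Theorem 1.1. □

# 7 Verification scope and AI disclosure

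The argument and the text were produced by an AI system. The proof has not been peer reviewed, and, unlike the proof in [2], it has not been formalized. Our descriptions of [5] and [6] rely on the account in [2].

**Comparison with the earlier proof.** The two proofs are related. When $b=r$ and $1\le n<N$, our weights $\alpha_n$ and $\beta_n$ equal the ratios $D_{n+1}/D_n$ and $V_{n+1}/V_n$ of two factor sequences in [2, Section 3.2]. The saving comes from the potential, because convexity supplies the inequalities between distant iterates without our computing their multipliers.

| Part of [2] | Replacement here |
|---|---|
| Four factor sequences, their monotonicity, two recurrences and product identities (Sections 3.2–3.3) | The bounds $0\le\beta_n\le\alpha_n\le1$ (Lemma 3.2) |
| Multiplier matrix, cut sums, off-diagonal cancellation and diagonal coefficients (Section 4) | One expansion and one backward step (Lemma 4.1, Proposition 4.2) |
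| Rescaled objective, retained surplus, a second monotone energy and separate branch arguments (Lemma 2.2, Section 5) | One choice of parameters (3.1) and the sign of (4.6), given by our Lemma 2.2 |
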